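\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\core}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ssd}{\succeq_{SSD}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\begin{frontmatter}

\title{The stochastic dominance core of repeated cooperative games with bounded values, with an application to correlated newsvendors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the second-order stochastic dominance core (SSD-core) of a cooperative game whose coalition values have arbitrary bounded distributions. The game is repeated independently $T$ times, and the players commit to a division of the total. We measure stability by the least fee for leaving the grand coalition that makes the SSD-core nonempty. Our main theorem shows that this fee is either $T\gamma+O(1)$ or $T\gamma+\Theta(\sqrt T)$. Here $\gamma$ is the supremum of the least core values of a one-parameter family of deterministic games, and a finite linear system in the standard deviations decides between the two cases. Hence the SSD-core is nonempty for all large $T$ if $\gamma<0$, and empty for every $T$ if $\gamma>0$. We also obtain an exact characterization of the games that a fee independent of $T$ can stabilize. For newsvendors with bounded, possibly dependent demands that can be simultaneously near their minima, we compute $\gamma$ from expected profits and order quantities alone.
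\end{abstract}

\end{frontmatter}

\section{Introduction}

Partners who share a random profit seldom know each other's utility functions. They would therefore like an agreement that is stable whatever the degree of risk aversion. \citet{RC} formalize this by the \emph{SSD-core}: the divisions under which the share of each coalition dominates its stand-alone value in the sense of second-order stochastic dominance (SSD).

The first question about any core is whether it is empty. For deterministic games the Bondareva--Shapley theorem answers it. Answers for stochastic games typically need known preferences, such as the quantile preferences of \citet{Suijs} or the convex risk measures of \citet{BL}. \citet{FPZ} define cores by stochastic orders, and \citet{GL} survey the area. For the SSD-core, Ryz\'ak and \v{C}ern\'y work mainly with affine payoffs and require all coalition values to belong to one parametric family. Their conditions are expressed through three deterministic games, formed by the means, the standard deviations and the lower bounds. Even for uniform distributions, their necessary and sufficient conditions differ.

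In this paper we treat arbitrary bounded distributions and arbitrary payoffs, for cooperation that lasts $T$ independent and identically distributed periods. We introduce a family of deterministic \emph{entropic games}, which runs from the mean game to the lower bound game. Let $\gamma$ be the supremum of their least core values. Theorem~\ref{thm:main} shows that the least exit fee that stabilizes the $T$-period game is
\[
T\gamma+O(1)\qquad\text{or}\qquad T\gamma+\Theta(\sqrt T).
\]
The first case holds exactly when a linear system in the standard deviations is solvable. This is a long-run Bondareva--Shapley theorem for the SSD-core. If $\gamma\ne0$, its sign decides nonemptiness for all large $T$. For every bounded game, including those with $\gamma=0$, the theorem decides whether a bounded fee is enough.

Two fixed gambles can be compared over many repetitions through their moment generating functions; see \citet{AN} and \citet{Mu21,Mu24}. We owe this idea to them. Our problem differs in that the gambles must be constructed, for all coalitions at once and under a budget constraint. Moreover, those comparisons rest on strict inequalities, whereas cores often force equalities, and the equalities produce the $\sqrt T$ regime. The entropic games use the entropic value-at-risk of \citet{AJ}, which also appears in the portfolio games of \citet{MP}. Here it is derived from SSD and is not assumed as a preference.

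We apply the theorem to the multiple newsvendors problem. Risk-neutral newsvendors can cooperate under any joint demand distribution \citep{MSS}; see also \citet{HDS}. The risk-averse analysis of \citet{RC} assumes that every coalition faces uniform demand. We allow bounded demands, discrete or continuous, with any dependence under which they can all be near their minima together. Theorem~\ref{thm:news} shows that the fee grows linearly exactly when the joint order cannot be divided so that no coalition carries more stock than it would order alone.

\section{Model and entropic games}

Let $N=\{1,\dots,n\}$ with $n\ge2$, let $\cP$ be the set of nonempty proper coalitions, and write $x(S)=\sum_{i\in S}x_i$. A \emph{stochastic TU-game} assigns a random variable $v(S)$ to each nonempty coalition. Throughout, each $v(S)$ takes values in an interval of length $L$. Its mean, standard deviation and essential infimum are $\mu_S$, $\sigma_S$ and $a_S$. We call $\mu$ the \emph{mean game} and $a$ the \emph{lower bound game}.

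We write $X\ssd Y$ if $\E u(X)\ge\E u(Y)$ for every nondecreasing concave $u$. Let $Q_X$ be the quantile function of $X$, and put
\[
A_t(X)=\int_0^tQ_X(u)\,du=\min\{\E[\xi X]:0\le\xi\le1,\ \E\xi=t\}.
\]
Then $X\ssd Y$ if and only if $A_t(X)\ge A_t(Y)$ for all $t\in[0,1]$, and SSD is preserved by independent sums \citep[Chapter 4]{SS}. Clearly $|A_t(X)-A_t(Y)|\le\E|X-Y|$. For every constant $k$ the function $(Q_X-k)_+$ is nondecreasing, so
\begin{equation}\label{eq:cap}
\min(X,k)+\E(X-k)_+\ssd X.
\end{equation}

\begin{defn}[SSD-core and exit fee]
An \emph{efficient payoff} is an integrable random vector $x$ such that $x(N)$ has the distribution of $v(N)$. It is \emph{stable with fee} $\eps\in\R$ if
\[
x(S)+\eps\ssd v(S)\quad\text{for all }S\in\cP.
\]
The \emph{SSD-core} consists of the efficient payoffs that are stable with fee $0$. The \emph{exit fee} $\eps(v)$ is the infimum of the fees with which some efficient payoff is stable.
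\end{defn}

The SSD-core is nonempty if $\eps(v)<0$ and empty if $\eps(v)>0$. By Jensen's inequality, $x$ can be replaced by $\E[x\mid x(N)]$. A payoff can thus be read as a contract that divides the realized total.

For a deterministic game $u$, the number $\eps(u)$ is the least core value of \citet{MPS}. It is a continuous, convex and positively homogeneous function of $u$. The core $\core(u)$ is nonempty exactly when $\eps(u)\le0$.

\begin{defn}[Repeated game]
In the game $v^T$, the value $v^T(S)$ is a sum of $T$ independent copies of $v(S)$.
\end{defn}

Coalitions therefore decide at the outset whether to leave, and they evaluate their total profit.

\begin{defn}[Entropic games]
If $\E e^{-\theta X}<\infty$ for all $\theta>0$, put
\begin{equation}\label{eq:g}
g(X,z)=\sup_{\theta>0}\Big\{-\frac1\theta\log\E e^{-\theta X}-\frac{z^2}{2\theta}\Big\},\qquad z\le0.
\end{equation}
For bounded $X$ and $z>0$, put $g(X,z)=-g(-X,-z)$. Let $g_w(S)=g(v(S),w)$. The games $g_w$ with $w\le0$ are the \emph{entropic games} of $v$, and
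\[
\gamma=\sup_{w\le0}\eps(g_w).
\]
\end{defn}

The first term in \eqref{eq:g} is the certainty equivalent under constant absolute risk aversion $\theta$. For $z\le0$, the value $g(\cdot,z)$ is therefore monotone in SSD. For bounded $X$, the function $g(X,\cdot)$ is continuous and nondecreasing. We have $g_0=\mu$, and $g_w\to a$ as $w\to-\infty$. Independence gives
\begin{equation}\label{eq:scale}
g(v^T(S),z)=T\,g_{z/\sqrt T}(S).
\end{equation}

We need three auxiliary facts. The first is the dual representation of \eqref{eq:g} \citep{AJ}.

\begin{lemma}\label{lem:tilt}
Let $X$ be bounded. For each $z\le0$ there is a probability measure $\Prob_z$, whose density is a bounded nonincreasing function of $X$, such that
\[
\E_zX=g(X,z)\qquad\text{and}\qquad\E_zY\ge g(Y,z)
\]
for every integrable $Y$ for which \eqref{eq:g} is defined. The law of $X$ under $\Prob_z$ is stochastically nondecreasing in $z$.
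\end{lemma}

\begin{proof}
Let $\Prob_0=\Prob$ and suppose $z<0$. Put $\Lambda(\theta)=\log\E e^{-\theta X}$. The density $e^{-\theta X-\Lambda(\theta)}$ has relative entropy
\[
I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta u\Lambda''(u)\,du.
\]
The expression maximized in \eqref{eq:g} has derivative $(z^2/2-I(\theta))/\theta^2$. If $I(\theta)=z^2/2$ has a solution, use the corresponding density. Then $\E_zX=-\Lambda'(\theta)=g(X,z)$.

Otherwise the supremum is approached as $\theta\to\infty$ and equals $m=\essinf X$. Then $\E e^{-\theta(X-m)}\ge e^{-z^2/2}$ for all $\theta$, so $\Prob(X=m)\ge e^{-z^2/2}$. Let $\Prob_z=\Prob(\,\cdot\mid X=m)$.

In both cases the relative entropy is at most $z^2/2$. The Gibbs variational inequality gives $-\vartheta\E_zY\le\log\E e^{-\vartheta Y}+z^2/2$ for every $\vartheta>0$, as required. The last assertion holds because $\theta$ increases with $|z|$.
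\end{proof}

The second fact is that $g(X,z)$ approximates the $\Phi(z)$-quantile of a sum, where $\Phi$ is the standard normal distribution function. A bounded error in this approximation was suggested by \citet{RRT}. Related estimates are due to \citet{Tal}, \citet{FGL} and, for binomial laws, \citet{ZS}. We use it only as a tool, and prove the form we need in \ref{app:normal} without optimizing constants.

\begin{lemma}\label{lem:normal}
Let $X$ be a finite sum of independent variables, each with values in an interval of length $L$. Let $\sigma$ be its standard deviation. Then
\begin{enumerate}
\item[(a)] $|g(X,z)-\E X-\sigma z|\le Lz^2/4$ for all $z\in\R$;
\item[(b)] $|Q_X(\Phi(z))-g(X,z)|\le200L$ for almost all $z\in\R$.
\end{enumerate}
\end{lemma}

The third fact is the bound of \citet{Hof}. For every matrix $B$ there is a constant $H$ such that, whenever the system $By\ge b$ is solvable, the distance of any point from its solution set is at most $H$ times the largest violation at that point. We also use that the set of $b$ for which the system is solvable is closed.

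\section{Analysis of the SSD-core in the long run}

We begin with a necessary condition that holds at every horizon. We then reduce the construction of stable payoffs to a problem with one normal variable and prove the main theorem. An example shows that both of its cases occur. Monotone payoffs are treated at the end of the section.

\begin{proposition}\label{prop:lower}
For every $T\ge1$, we have $\eps(v^T)\ge T\gamma$.
\end{proposition}

\begin{proof}
Let $x$ be efficient for $v^T$ and stable with fee $\eps$. Fix $w\le0$ and apply Lemma~\ref{lem:tilt} to $x(N)$ with $z=w\sqrt T$. Put $y_w=\E_zx/T$. By \eqref{eq:scale}, $y_w(N)=g_w(N)$. For $S\in\cP$,
\[
Ty_w(S)+\eps\ge g(x(S)+\eps,z)\ge g(v^T(S),z)=Tg_w(S).
\]
Hence $\eps(g_w)\le\eps/T$.
\end{proof}

Let $Z$ be standard normal and define
\[
V(S)=Tg_{Z/\sqrt T}(S),\qquad\widetilde V(S)=Q_{v^T(S)}(\Phi(Z)).
\]
Both are nondecreasing in $Z$, and $\widetilde V(S)$ has the law of $v^T(S)$. By Lemma~\ref{lem:normal} and \eqref{eq:scale}, almost surely
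\begin{equation}\label{eq:V}
|V(S)-T\mu_S-\sqrt T\sigma_SZ|\le LZ^2/4,\qquad|\widetilde V(S)-V(S)|\le200L.
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $w\mapsto y_w\in\R^n$ be bounded and measurable, with $y_w(N)\le g_w(N)$ for all $w\in\R$. Put $x=Ty_{Z/\sqrt T}$. If $x(S)+\eps\ssd V(S)$ for all $S\in\cP$, then $\eps(v^T)\le\eps+400L$.
\end{lemma}

\begin{proof}
Add $\widetilde V(N)-x(N)\ge-200L$ to the payoff of player $1$. The result is efficient, and no coalition loses more than $200L$. Finally, $V(S)\ge\widetilde V(S)-200L$.
\end{proof}

The second-order term depends on the coalitions that have no slack in expectation.

\begin{defn}[Critical coalitions]
Consider the vectors $d$ with $d(N)=\mu_N$ and $d(S)+\gamma\ge\mu_S$ for all $S\in\cP$. They exist because $\gamma\ge\eps(\mu)$. A coalition $S\in\cP$ is \emph{critical} if $d(S)+\gamma=\mu_S$ for every such $d$. Let $\cB$ be the set of critical coalitions. The game satisfies the \emph{deviation condition} if some $r\in\R^n$ has
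\begin{equation}\label{eq:D}
r(N)=\sigma_N\qquad\text{and}\qquad|r(S)|\le\sigma_S\quad\text{for all }S\in\cB.\tag{D}
\end{equation}
\end{defn}

If $\gamma>\eps(\mu)$, then $\cB=\emptyset$ and \eqref{eq:D} holds. Up to scaling, the inequalities in \eqref{eq:D} are those found for normal games by \citet[Proposition 7]{RC}, imposed here only on critical coalitions.

\begin{thm}[SSD-core of a repeated game]\label{thm:main}
Let $v$ be a stochastic TU-game in which each $v(S)$ lies in an interval of length $L$. Let $\bar\sigma=\max_{S\in\cP}\sigma_S$.
\begin{enumerate}
\item[(i)] For every $T\ge1$,
\[
T\gamma\le\eps(v^T)\le T\gamma+\bar\sigma\sqrt{T/(2\pi)}+401L.
\]
\item[(ii)] If \eqref{eq:D} holds, there is $C=C(v)$ with $\eps(v^T)\le T\gamma+C$ for every $T\ge1$.
\item[(iii)] If \eqref{eq:D} fails, there is $c_0=c_0(v)>0$ with $\eps(v^T)\ge T\gamma+c_0\sqrt T$ for every $T\ge1$.
\end{enumerate}
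\end{thm}

\begin{proof}
Subtract $\gamma$ from $v(S)$ for every $S\in\cP$. This lowers $\eps(v^T)$ by $T\gamma$ and changes neither $\cB$ nor \eqref{eq:D}. We may thus assume $\gamma=0$. All cores $\core(g_w)$ with $w\le0$ are then nonempty, and they are uniformly bounded. By averaging, choose $d\in\core(\mu)$ with $d(S)>\mu_S$ for every $S\in\cP\setminus\cB$.

\medskip\noindent\emph{Part (i).}
The lower bound is Proposition~\ref{prop:lower}. For $w\le0$, let $y_w$ be the point of $\core(g_w)$ nearest to $d$. It is continuous in $w$ by Hoffman's bound. For $w>0$, let $y_w=d$. Then $y_w(N)\le g_w(N)$, and $x=Ty_{Z/\sqrt T}$ satisfies $x(S)\ge\min(V(S),T\mu_S)$. By \eqref{eq:V},
\[
\E(V(S)-T\mu_S)_+\le\sigma_S\sqrt{T/(2\pi)}+L/8.
\]
Now apply \eqref{eq:cap} and Lemma~\ref{lem:reduce}.

\medskip\noindent\emph{Part (ii).}
Let $r$ satisfy \eqref{eq:D}. We construct a contract that is almost affine near the mean and follows the entropic cores below it. Constants depend on $v$ but not on $T$.

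For $w\le0$, let $y_w$ be the point of $\core(g_w)$ nearest to $d+wr$. By Lemma~\ref{lem:normal}(a), the vector $d+wr$ violates efficiency and the constraints of critical coalitions by at most $Lw^2/4$. It satisfies the other constraints when $|w|$ is small. Hoffman's bound gives $y_w=d+wr+O(w^2)$ as $w\uparrow0$.

Choose $K>0$ such that $K|r(S)|\ge L/4$ for every $S\subseteq N$ with $r(S)\ne0$. For $w>0$ put
\[
y_w=\begin{cases}d+(w-Kw^2)\,r&\text{if }w\le\delta,\\ d&\text{if }w>\delta.\end{cases}
\]
Here $\delta\in(0,1/K]$ is so small that, for some $\eta>0$,
\begin{align}
y_w(S)&\ge\mu_S+\eta&&\text{if }S\in\cP\setminus\cB,\ w>0,\label{eq:slack}\\
y_w(S)&\ge\mu_S&&\text{if }S\in\cB,\ r(S)<0,\ -\delta\le w\le0.\label{eq:left}
\end{align}
Lemma~\ref{lem:normal}(a) and the choice of $K$ give $y_w(N)\le g_w(N)$ for all $w$. If $\sigma_N=0$, both sides equal $\mu_N$. For $S\in\cB$ with $r(S)<0$, they also give
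\begin{equation}\label{eq:right}
y_w(S)\ge\mu_S-\sigma_Sw+Lw^2/4\ge g_{-w}(S)\qquad\text{if }0<w\le\delta.
\end{equation}
Since $y$ is bounded, there is a constant $C_1$ with
\begin{equation}\label{eq:affine}
|y_w(S)-d(S)-wr(S)|\le C_1w^2\qquad\text{for all }w\in\R,\ S\subseteq N.
\end{equation}
Put $x=Ty_{Z/\sqrt T}$. By Lemma~\ref{lem:reduce}, it suffices to show that each $x(S)$ dominates $V(S)$ after a constant is added.

Suppose $S\in\cP\setminus\cB$. By \eqref{eq:slack}, $x(S)\ge\min(V(S),T\mu_S+T\eta)$. By \eqref{eq:cap}, it is enough to add
\[
\E(V(S)-T\mu_S-T\eta)_+\le\frac{\E(V(S)-T\mu_S)^2}{4T\eta},
\]
which is bounded in $T$ by \eqref{eq:V}.

Suppose $S\in\cB$. Define $Z'=-Z$ if $r(S)<0$ and $|Z|\le\delta\sqrt T$, and $Z'=Z$ otherwise. Then $Z'$ is standard normal, and
\begin{equation}\label{eq:reflect}
x(S)\ge\min\big(Tg_{Z'/\sqrt T}(S),\,T\mu_S\big).
\end{equation}
Indeed, where the sign is reversed, this follows from \eqref{eq:left} and \eqref{eq:right}. Elsewhere we have $y_w(S)\ge g_w(S)$ for $w\le0$, and $y_w(S)\ge\mu_S$ for $w>0$. The quantiles of $V(S)$ at levels up to $1/2$ are at most $T\mu_S$. Hence \eqref{eq:reflect} gives
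\[
A_t(x(S))\ge A_t(V(S))\qquad\text{for }t\le1/2.
\]
For $t>1/2$, we use \eqref{eq:affine}, then $|r(S)|\le\sigma_S$, then \eqref{eq:V}:
\begin{align*}
A_t(x(S))&\ge A_t\big(T\mu_S+\sqrt T\,r(S)Z\big)-C_1\\
&\ge A_t\big(T\mu_S+\sqrt T\sigma_SZ\big)-C_1\ \ge\ A_t(V(S))-C_1-L/4.
\end{align*}
Thus $x(S)+2C_1+L/2\ssd V(S)$, which proves (ii).

\medskip\noindent\emph{Part (iii).}
Suppose that no such $c_0$ exists. We derive \eqref{eq:D}. If $\eps(v^T)=0$ for some $T$, adding independent copies of payoffs gives $\eps(v^{kT})=0$ for all $k$. So in any case there is a sequence $T\to\infty$ with efficient payoffs $x^T$ that are stable with fees $0<\eps_T=o(\sqrt T)$. Put $X^T=(x^T-Td)/\sqrt T$.

The vector $\E x^T/T$ violates the constraints of $\core(\mu)$ by at most $\eps_T/T$. By Hoffman's bound, it lies within $O(\eps_T/T)$ of $\core(\mu)$. Every point of that core gives exactly $\mu_S$ to a critical coalition. Hence $\E X^T(S)\to0$ for $S\in\cB$.

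By \eqref{eq:V}, for every nonempty $S$,
\[
A_{1/2}\big((v^T(S)-T\mu_S)/\sqrt T\big)\to-\sigma_S/\sqrt{2\pi}.
\]
Choose $0\le\xi_T\le1$ with $\E\xi_T=1/2$ and $\E[\xi_TX^T(N)]=A_{1/2}(X^T(N))$. For $S\in\cB$, stability shows that both $\E[\xi_TX^T(S)]$ and $\E[(1-\xi_T)X^T(S)]$ are at least $-\sigma_S/\sqrt{2\pi}-o(1)$. Their sum tends to zero. Therefore $r^T=-\sqrt{2\pi}\,\E[\xi_TX^T]$ satisfies
\[
r^T(N)=\sigma_N+o(1),\qquad|r^T(S)|\le\sigma_S+o(1)\quad\text{for }S\in\cB.
\]
The set of right-hand sides for which a linear system is solvable is closed, so \eqref{eq:D} holds.
\end{proof}

\begin{corollary}[Nonemptiness]\label{cor:nonempty}
Let $v$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $\gamma<0$, the SSD-core of $v^T$ is nonempty for all $T>\bar\sigma^2/\gamma^2+802L/|\gamma|$.
\item[(b)] If $\gamma>0$, or if $\gamma=0$ and \eqref{eq:D} fails, it is empty for every $T$.
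\item[(c)] One finite fee stabilizes $v^T$ for all $T$ if and only if $\gamma<0$, or $\gamma=0$ and \eqref{eq:D} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), each of the two error terms in Theorem~\ref{thm:main}(i) is less than $T|\gamma|/2$. Parts (b) and (c) follow directly from the theorem.
\end{proof}

\begin{corollary}[Uniform distributions]\label{cor:unif}
If $v(S)\sim U[a_S,b_S]$ for every nonempty $S$, then $\gamma=\max\{\eps(\mu),\eps(a)\}$.
\end{corollary}

\begin{proof}
Let $W\sim U[-1,1]$ and $\kappa=-g(W,w)$. Then $g_w=(1-\kappa)\mu+\kappa a$, and $\kappa$ runs from $0$ to $1$ as $w$ decreases from $0$. Now use the convexity and continuity of $\eps$.
\end{proof}

\citet[Theorem 5]{RC} show that balancedness of $\mu$ and $a$ is necessary for their payoffs, and they add convexity of $a$ to obtain sufficiency. For long horizons and general payoffs, the strict form of their necessary condition is already sufficient. The next example shows that neither repetition nor general payoffs can be dispensed with.

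\begin{example}\label{ex:three}
Let $n=3$, and let $W$ be bounded and nonconstant with mean zero. Put $v(S)=h_SW$, where
\[
h_N=3,\quad h_{12}=h_{23}=1,\quad h_1=h_3=2,\quad h_{13}=4,\quad h_2>0.
\]
The vector $g(W,w)\cdot(2,-1,2)$ lies in $\core(g_w)$ for $w\le0$, and $\core(\mu)=\{0\}$. So $\gamma=0$ and $\cB=\cP$. Since $r_2=r(12)+r(23)-r(N)$, condition \eqref{eq:D} holds exactly when $h_2\ge1$.

\emph{The fee can grow like $\sqrt T$.} This happens whenever $h_2<1$.

\emph{The horizon in Corollary~\ref{cor:nonempty}(a) has the right order.} Take $h_2=1/2$ and $W\sim U[-1,1]$, and add $\rho\in(0,1/6)$ to $v(N)$. The new game has $-2\rho/3\le\gamma\le-\rho/3$, so its SSD-core is nonempty once $T$ exceeds a constant times $\rho^{-2}$. Conversely, take a payoff in that SSD-core and subtract $T\rho/3$ from each player. The result is stable in the original game with fee $2T\rho/3$. Theorem~\ref{thm:main}(iii) gives $T\ge(3c_0/2)^2\rho^{-2}$.

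\emph{Affine payoffs fail at every horizon.} In the same game, let $x_i=d_i+r_iW_T$, where $W_T$ is a sum of $T$ copies of $W$, $d(N)=T\rho$ and $r(N)=3$. If $x$ is in the SSD-core, comparing means gives $0\le d(S)\le T\rho$. Comparing minima then gives $|r(S)|\le h_S+\rho$. So $1-2\rho\le-r_2\le1/2+\rho$, which is impossible.\footnote{With $T=1$, this shows that Proposition 8 of \citet{RC}, on affine payoffs with signed $r$, needs a further hypothesis. When $r(S)<0$, the worst outcome for $S$ occurs at the maximum of $v(N)$.}

\emph{A bounded fee need not mean a nonempty SSD-core.} Return to $\rho=0$ and take $h_2=1$. If $W$ is symmetric, then $(2,-1,2)W_T$ lies in the SSD-core. For any $W$, a payoff in the SSD-core has mean zero, so $x(S)$ has at most the variance of $v^T(S)$. Equality in Minkowski's inequality for $x(12)+x_3$ and $x(23)+x_1$ then forces $x(12)=x(23)=x(N)/3$. Thus $x_2$ has the law of $-W_T$. If $W$ takes the values $2$ and $-1$, the minimum of $x_2$ is $-2T<-T$, and the SSD-core is empty for every $T$.
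\end{example}

\subsection{Monotone payoffs}

Call an efficient payoff \emph{monotone} if every $x_i$ is a nondecreasing function of $x(N)$. No player then gains from a lower total. The payoffs $d_i+r_i(v(N)-\mu_N)$ with $r\ge0$, used by \citet{Suijs} and \citet{RC}, are of this type. Let $\eps^\uparrow$ be the exit fee when only monotone payoffs are allowed.

Let $\gamma^\uparrow$ be the infimum of those $\eta$ for which there is a coordinatewise nondecreasing path $(y_w)_{w\le0}$ with
\[
y_w(N)=g_w(N),\qquad y_w(S)+\eta\ge g_w(S)\quad\text{for all }S\in\cP.
\]
For monotone payoffs there is no $\sqrt T$ regime, and the error does not depend on the number of players.

\begin{thm}[Monotone payoffs]\label{thm:mono}
If each $v(S)$ lies in an interval of length $L$, then for every $T\ge1$,
\[
T\gamma^\uparrow\le\eps^\uparrow(v^T)\le T\gamma^\uparrow+401L.
\]
\end{thm}

\begin{proof}
If $x$ is monotone, the path in the proof of Proposition~\ref{prop:lower} is nondecreasing by Lemma~\ref{lem:tilt}. This gives the lower bound.

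For the upper bound, take a path for some $\eta$ and normalize $\eta=0$ as before. Extend it by $y_w=2y_0-y_{-w}$ for $w>0$, and put $x=Ty_{Z/\sqrt T}$. Reflect $V$ in the same way: let $V^\circ(S)=V(S)$ for $Z\le0$, and $V^\circ(S)=2T\mu_S-Tg_{-Z/\sqrt T}(S)$ for $Z>0$. By \eqref{eq:V},
\[
|V^\circ(S)-V(S)|\le LZ_+^2/2,
\]
and the right-hand side has mean $L/4$.

Let $S\in\cP$. For $t\le1/2$ we have $A_t(x(S))\ge A_t(V^\circ(S))=A_t(V(S))$. For $t>1/2$, symmetry gives
\[
A_t(x(S))=A_{1-t}(x(S))+(2t-1)Ty_0(S)\ge A_t(V^\circ(S))\ge A_t(V(S))-L/4.
\]
Hence $x(S)+L/2\ssd V(S)$.

It remains to restore efficiency. The path $Ty_w$ is nondecreasing and its total is continuous, so we can parametrize it by that total. Extend it to all totals by assigning any further change to player $1$. We obtain a nondecreasing map $f:\R\to\R^n$ with $\sum_if_i(u)=u$ and $x=f(V^\circ(N))$. Each partial sum $\sum_{i\in S}f_i$ is $1$-Lipschitz.

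The payoff $\tilde x=f(\widetilde V(N))$ is efficient and monotone, and $|\tilde x(S)-x(S)|\le200L+LZ_+^2/2$. Both payoffs are nondecreasing in $Z$. Integrating over $\{\Phi(Z)\le t\}$ therefore gives $\tilde x(S)+200L+L/2\ssd x(S)$. Together with \eqref{eq:V}, this shows that $\tilde x$ is stable with fee $401L$.
\end{proof}

\section{Risk-averse newsvendors with correlated demands}

Newsvendor $i$ faces a bounded demand $Y_i\ge0$ in each period, and $Y_S=\sum_{i\in S}Y_i$. Demand vectors are independent and identically distributed over time, but their coordinates may be dependent. A unit costs $c$ and sells for $p$, where $0<c<p$. As in \citet{RC}, each coalition orders a quantity $q_S$ that maximizes expected profit. This is an $\alpha$-quantile of $Y_S$, where $\alpha=(p-c)/p$, and the profit is
\[
v(S)=p\min(Y_S,q_S)-cq_S.
\]
We assume that all demands can be low together:
\begin{equation}\label{eq:low}
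\essinf Y_N=\sum_{i\in N}\essinf Y_i.
\end{equation}
This holds, for instance, whenever the support of the demand vector is a product set. Define the \emph{excess stock}
\[
\omega=\eps(-q)=\min_{k\in\R^n:\ k(N)=q_N}\ \max_{S\in\cP}\,\big(k(S)-q_S\big).
\]
Thus $\omega\le0$ means that the joint order can be divided so that no coalition is assigned more than it would order alone.

\begin{thm}[Long-run cooperation of newsvendors]\label{thm:news}
For every bounded joint demand distribution satisfying \eqref{eq:low}, we have $\eps(\mu)\le0$ and
\[
\gamma=\max\{\eps(\mu),\,c\,\omega\}.
\]
Consequently:
\begin{enumerate}
\item[(a)] If $\omega>0$, the SSD-core of $v^T$ is empty for every $T$, and $\eps(v^T)=c\,\omega T+O(1)$.
\item[(b)] If $\omega\le0$, a fee of order $\sqrt T$ suffices. If also $\eps(\mu)<0$, a bounded fee suffices.
\item[(c)] If $\omega<0$ and $\eps(\mu)<0$, the SSD-core of $v^T$ is nonempty for all large $T$.
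\end{enumerate}
\end{thm}

\begin{proof}
Put $M_t(S)=A_t(Y_S)$ and $u_t(S)=A_t(v(S))$. If $\xi$ attains the minimum defining $A_t(Y_N)$, then $(\E[\xi Y_i])_{i\in N}$ lies in $\core(M_t)$. So $\eps(M_t)\le0$. Integrating the quantile function of $v(S)$ gives
\[
u_t=\begin{cases}pM_t-ct\,q&\text{if }t\le\alpha,\\ pM_\alpha-p\alpha(1-t)\,q&\text{if }t\ge\alpha.\end{cases}
\]
In particular $\mu=pM_\alpha$ and $\eps(\mu)\le0$, which is the result of \citet{MSS}.

Let $\beta=\max\{\eps(\mu),c\,\omega\}$. We claim that $\eps(u_t)\le t\beta$ for all $t$. For $t\le\alpha$, sublinearity gives $\eps(u_t)\le ct\omega\le t\beta$. The claim also holds at $t=1$. It then holds on $[\alpha,1]$, because $u_t$ is affine there and $\eps$ is convex.

Now realize all values as $v(S)=Q_{v(S)}(U)$, with one variable $U$ uniform on $(0,1)$. Fix $w\le0$ and apply Lemma~\ref{lem:tilt} to $v(N)$. The density of $\Prob_w$ is nonincreasing in $U$, so it is a mixture of the densities $t^{-1}\mathbf 1\{U\le t\}$. The game $u(S)=\E_wv(S)$ is the same mixture of the games $u_t/t$. By convexity, $\eps(u)\le\beta$. Since $u(N)=g_w(N)$ and $u(S)\ge g_w(S)$, we get $\eps(g_w)\le\beta$. Thus $\gamma\le\beta$.

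Conversely, $\gamma\ge\max\{\eps(\mu),\eps(a)\}$. By \eqref{eq:low},
\[
a_S=p\sum_{i\in S}\essinf Y_i-cq_S.
\]
Adding an additive game does not change $\eps$, so $\eps(a)=c\,\omega$. Hence $\gamma=\beta$.

The consequences follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:nonempty}, since \eqref{eq:D} holds whenever $\gamma>\eps(\mu)$.
\end{proof}

The condition $\eps(\mu)<0$ holds whenever demand is supported on a box and has a positive density there. To see this, put $d_i=p\,\E[Y_i;\,Y_N\le q_N]$. Then $d(N)=\mu_N$, and $d(S)>\mu_S$ unless the events $\{Y_N\le q_N\}$ and $\{Y_S\le q_S\}$ agree almost surely. For $S\in\cP$ they do not, because they are bounded by different hyperplanes through the interior of the box.

For such demands, a single question about stock decides long-run cooperation whenever $\omega\ne0$. Pooling never hurts in expectation, but it may raise the order, and a sufficiently risk-averse coalition will not pay for extra units that may remain unsold. Theorem~\ref{thm:news} shows that this is the only lasting obstacle, and that its size per period is the purchase cost $c\,\omega$ of the excess stock.

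\section{Conclusion}

For independently repeated games with bounded values, stability against all risk-averse coalitions reduces to deterministic conditions. The entropic games give the exact linear rate of the exit fee. The standard deviations of the critical coalitions decide whether the remainder is bounded or of order $\sqrt T$. The mean, lower bound and deviation games of \citet{RC} thus all have a role outside the parametric families in which they were found.

Some limits remain. When $\gamma=0$ and \eqref{eq:D} holds, we show that the fee is bounded but do not decide whether the SSD-core is nonempty; Example~\ref{ex:three} shows that both outcomes occur. We do not characterize nonemptiness for a single period. Finally, the players commit for the whole horizon, and we do not treat coalitions that leave after observing some of the profits.

\appendix
\section{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

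We may assume that $L=1$, $\E X=0$ and $\sigma>0$. Replacing $X$ by $-X$, it suffices to treat $z<0$. We use the notation of Lemma~\ref{lem:tilt}. Under every exponential tilt, the summands remain independent and lie within $1$ of their means. Hence
\begin{equation}\label{eq:third}
|\Lambda'''|\le\Lambda''.
\end{equation}

\noindent\emph{Part (a).} By \eqref{eq:third}, $\sigma^2(e^{-\theta}-1+\theta)\le\Lambda(\theta)\le\sigma^2(e^\theta-1-\theta)$. Therefore
\[
\Lambda(\theta)\ge\frac{\sigma^2\theta^2}{2+\theta}\quad(\theta>0),\qquad\Lambda(\theta)\le\frac{\sigma^2\theta^2}{2-\theta}\quad(0<\theta<2).
\]
Insert these bounds in $-g(X,z)=\inf_\theta(\Lambda(\theta)+z^2/2)/\theta$, and substitute $k=1/\theta\pm1/2$. The expression to be minimized becomes $\sigma^2/(2k)+kz^2/2\mp z^2/4$. The infimum of its first two terms over $k>0$ is $\sigma|z|$, which gives (a).

\medskip\noindent\emph{Part (b).} Write $g=g(X,z)$. The left and right quantiles agree almost everywhere, so it suffices to show that
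\[
\Prob(X<g-200)\le\Phi(z)\le\Prob(X\le g+200).
\]
If $I(\theta)=z^2/2$ has no solution, then $g=\essinf X$ and $\Prob(X=g)\ge e^{-z^2/2}\ge\Phi(z)$, and we are done.

Otherwise let $\theta$ be the solution and put $W=g-X$. Under $\Prob_z$, the variable $W$ has mean zero and variance $s^2=\Lambda''(\theta)$, and $d\Prob/d\Prob_z=e^{-z^2/2-\theta W}$. Put
\[
M(u)=e^{u^2/2}\Phi(-u)=\E[e^{-uZ};\,Z>0].
\]
We must prove
\begin{equation}\label{eq:goal}
\E_z[e^{-\theta W};\,W>200]\le M(|z|)\le\E_z[e^{-\theta W};\,W\ge-200].
\end{equation}
By \eqref{eq:third} and $z^2=2\int_0^\theta u\Lambda''(u)\,du$, the ratio $|z|/(\theta s)$ lies in $[e^{-\theta/2},e^{\theta/2}]$. Since $M(u)$ decreases and $uM(u)$ increases,
\begin{equation}\label{eq:mills}
e^{-\theta/2}M(\theta s)\le M(|z|)\le e^{\theta/2}M(\theta s).
\end{equation}

\emph{Case $s\ge13$.} The Berry--Esseen theorem for independent summands holds with a constant below $1$ \citep{She}. The absolute third moments of the centred summands add up to at most $s^2$, so the distribution functions of $W$ and $sZ$ differ by at most $1/s$. Hence $|\E_zh(W)-\E h(sZ)|$ is at most the total variation of $h$ divided by $s$. Also, each of the intervals $[1/2,13]$ and $[-13,-1/2]$ contains $sZ$ with probability at least $3/s$.

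Let $h_1(u)=e^{-\theta(u-1/2)}\mathbf 1\{u>13\}$. Its total variation is $2H$, where $H=e^{-12.5\theta}$. Then
\[
\E_zh_1(W)\le\E[e^{-\theta(sZ-1/2)};\,sZ>1/2]-\frac{3H}s+\frac{2H}s\le M(\theta s),
\]
because the normal density decreases on the positive half-line. Next let $h_2(u)=\min(1,e^{-\theta(u+1/2)})\mathbf 1\{u\ge-13\}$, which has total variation $2$. Then
\[
\E_zh_2(W)\ge\E[e^{-\theta(sZ+1/2)};\,sZ>-1/2]+\frac3s-\frac2s\ge M(\theta s),
\]
because the laws of $sZ$ and $sZ+1/2$ are within $1/s$ in total variation. Multiplying these two bounds by $e^{-\theta/2}$ and $e^{\theta/2}$, respectively, and using \eqref{eq:mills} gives \eqref{eq:goal}.

\emph{Case $s<13$.} Jensen's inequality gives $M(u)\ge e^{-u}/2$. By Chebyshev's inequality and \eqref{eq:mills},
\[
\E_z[e^{-\theta W};\,W>200]\le\tfrac12e^{-200\theta}\le e^{-\theta/2}M(\theta s)\le M(|z|).
\]
For the other inequality, note that $\E_zW^4\le3s^4+s^2$. H\"older's inequality gives $\E_z|W|\ge s^2/\sqrt{3s^2+1}\ge s^2/23$. Hence
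\[
\E_z[|W|;\,W<-200]\le s^2/200\le\tfrac14\E_zW_+.
\]
Let $\psi$ equal $0$ below $-200$, equal $1$ on $[-200,0]$, and equal $3/4$ above $0$. Then $\E_z[W\psi(W)]\le0$ and $\E_z\psi(W)\ge1/2$. Since $e^{-\theta W}\ge1-\theta W$, we get $\E_z[e^{-\theta W}\psi(W)]\ge1/2\ge M(|z|)$. This proves \eqref{eq:goal}.\qed

\end{document}
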